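# ONE BALL AND THREE GAUSSIANS: A SHORT PROOF OF CERTIFIED UNLEARNING FOR REPASTA-CU

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RePASTA-CU is a checkpoint method whose unlearning certificate needs no regularity of the loss. The existing proof couples unlearning with retraining, propagates their distance through three nested or successive recursions, and estimates the tail of a Gaussian privacy loss. We prove the same certificate, with the same noise level and parameter range, from two observations. Every run stays in one public ball. For any two centers in that ball, the weighted AM–GM inequality bounds the first Gaussian density by $e^\varepsilon$ times the second plus $\delta$ times a third. No coupling, tail estimate, or result from differential privacy is used. We also give a short proof of the accompanying utility theorem. It recovers the original bound with smaller constants and permits a root-mean-square stationarity rate of $O(K^{-1/4})$ before release noise, in place of $O(K^{-1/6})$.

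## 1 INTRODUCTION

Certified unlearning asks that a model updated after a deletion be nearly indistinguishable from a model trained without the deleted records (Ginart et al., 2019; Guo et al., 2020). RePASTA-CU (Anonymous, 2026) meets this requirement by returning to a checkpoint, running clipped and anchored updates on the retained data, and adding Gaussian noise. Its main theorem is a two-sided $(\varepsilon,\delta)$ certificate for arbitrary losses. A second theorem bounds stationarity for weakly convex losses.

The original certification proof compares two trajectories. It bounds their distance along the training prefix, inside each epoch, and across epochs. It then finds the law of the Gaussian privacy loss, bounds its tail in two cases, and integrates over the coupling. Yet the final noise level does not depend on how many records are deleted.

**Question.** *Does the certificate require any comparison between the two trajectories?*

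It does not. Each update takes a convex combination of earlier points, moves a bounded distance, and projects. A run therefore stays in a ball around its initialization, and the diameter of this ball is exactly the distance to which the noise is calibrated. What remains is one inequality between Gaussian densities.

This paper makes three contributions.

- We prove the certificate at full strength from a one-paragraph induction and one application of AM–GM. The Gaussian calibration, including its constant $1.25$, is proved rather than cited.
- The proof shows that the certificate holds between runs on any two datasets, and also between any run and the noisy initialization.
- We prove the utility theorem from one squared-distance recursion, with no objective-gap estimate in the inner loop.

## 2 PRELIMINARIES

### 2.1 Notation and Certified Unlearning

Norms are Euclidean. The set $\Theta\subseteq\mathbb R^d$ is nonempty, closed, and convex, so its projection $\Pi_\Theta$ is nonexpansive. We write $\operatorname{clip}_C(g)=g\min\{1,C/\|g\|\}$, with $\operatorname{clip}_C(0)=0$. For $\sigma>0$, the density of $\mathcal N(x,\sigma^2I_d)$ is $\varphi_x$. Deleting $Z$ from a dataset $\mathcal D$ leaves $\mathcal D'=\mathcal D\setminus Z$.

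**Definition 1 (Certified unlearning).** *Random vectors $X,Y$ are $(\varepsilon,\delta)$-indistinguishable if, for all measurable $\mathcal B\subseteq\mathbb R^d$,*

$$\Pr[X\in\mathcal B]\le e^\varepsilon\Pr[Y\in\mathcal B]+\delta,\qquad \Pr[Y\in\mathcal B]\le e^\varepsilon\Pr[X\in\mathcal B]+\delta.$$

*A learning–unlearning pair $(A,U)$ is $(\varepsilon,\delta)$-certified if this holds for $X=U(A(\mathcal D),\mathcal D,Z)$ and $Y=A(\mathcal D')$, for all $\mathcal D$ and $Z$.*

### 2.2 Related Work

Anonymous (2026) combines the rewinding of Mu & Klabjan (2026) with the PASTA updates of Fazla et al. (2026). Its Appendix A is the only earlier proof of its two theorems that we know. Koloskova et al. (2025) use as a baseline the certificate obtained by clipping a model to a fixed ball and calibrating noise to the diameter. Our Lemma 1 shows that RePASTA-CU is an instance of this principle, with the ball enforced by its updates. The induction is close to the displacement bound for one anchored inner loop in Davis & Grimmer (2019, Proposition 3.5).

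The Gaussian calibration is classical (Dwork & Roth, 2014, Theorem A.1). Its standard proof estimates a normal tail, and Balle & Wang (2018) give the exact condition in terms of the normal distribution function. Another route computes a Rényi divergence (Mironov, 2017) and converts it to an $(\varepsilon,\delta)$ bound (Asoodeh et al., 2020; Canonne et al., 2020, Proposition 12). Our Lemma 2 is a pointwise form of that route, with the weight chosen to give the classical constant directly. Liu et al. (2026) already use weighted AM–GM and pointwise domination up to a residual Gaussian in their analysis of Gaussian-mixture mechanisms. We do not claim that device as new.

For utility, Anonymous (2026) bounds the objective gap of each proximal subproblem and telescopes the loss, as do Davis & Grimmer (2019). We instead use the Moreau envelope as the potential, an idea of Davis & Drusvyatskiy (2019) that Zhu et al. (2025) apply to clipped subgradient steps. We bound the clipping bias as Anonymous (2026) does and absorb it by the usual Young inequality (see, e.g., Liu & Zhou, 2023).

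## 3 REPASTA-CU ALGORITHM

We recall the method of Anonymous (2026), numbering all its updates by $t=0,\dots,T-1$. The public specification consists of an initialization $\theta_0\in\Theta$, integers $T\ge K=SN$, step sizes $\eta_t\ge0$, finite radii $C_t\ge0$, anchor weights $\beta_t\in[0,1]$, and a noise scale $\sigma$. Given a current point $u$, an anchor $a$, and an oracle vector $g_t$, update $t$ is

$$u\leftarrow\Pi_\Theta\big((1-\beta_t)u+\beta_ta-\eta_t\operatorname{clip}_{C_t}(g_t)\big).\tag{1}$$

**Learning algorithm.** With an oracle for $\mathcal D$, algorithm $A$ proceeds as follows.

1. From $\theta_0$, apply $T-K$ updates with $\beta_t=0$. Store the result $a_0$.
2. For $s=0,\dots,S-1$, set $u_{s,0}=a_s$ and apply $N$ updates with anchor $a_s$, producing $u_{s,1},\dots,u_{s,N}$. Set $a_{s+1}=N^{-1}\sum_{\ell=0}^{N-1}u_{s,\ell}$.
3. Independently draw $J$ uniformly from $\{0,\dots,S-1\}$ and $\xi\sim\mathcal N(0,\sigma^2I_d)$. Release $a_J+\xi$.

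**Unlearning algorithm.** Algorithm $U$ loads $a_0$ and performs steps 2 and 3 with an oracle for $\mathcal D'$.

A *run* means steps 1–3 with arbitrary, possibly random and adaptive, vectors $g_t$. Retraining on $\mathcal D'$ is a run. So is unlearning, taken together with the prefix that produced its checkpoint.

## 4 ANALYSES

### 4.1 Certified Unlearning Guarantee

For $0<\varepsilon\le1$ and $0<\delta<1$, set

$$\Delta_{T,K}=2\sum_{t=0}^{T-1}\eta_tC_t,\qquad c=\sqrt{2\log(1.25/\delta)},\qquad\text{and let}\qquad \sigma\ge\frac{c\,\Delta_{T,K}}{\varepsilon}.\tag{2}$$

This is the calibration in equations (6)–(7) of Anonymous (2026), with the prefix and suffix sums written together.

**Theorem 1 (Certified unlearning guarantee).** *Under (2), the releases of any two runs with the same public specification are $(\varepsilon,\delta)$-indistinguishable. In particular, $(A,U)$ is $(\varepsilon,\delta)$-certified, with no assumption on the loss.*

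The second sentence is Theorem 1 of Anonymous (2026). Appendix A proves the theorem from two inequalities:

$$\|a_J-\theta_0\|\le\tfrac12\Delta_{T,K},\qquad\qquad \varphi_x\le e^\varepsilon\varphi_y+\delta\varphi_z .$$

The first holds in every run. The second holds whenever $\|x-y\|\le\varepsilon\sigma/c$, for an explicit point $z$ on the line through $x$ and $y$.

The general statement also explains what is being certified. The original release $A(\mathcal D)$ is a run, so it satisfies the certificate before any unlearning takes place. Taking every $g_t=0$ shows that the data-free output $\theta_0+\xi$ satisfies it too.

### 4.2 Utility Guarantee

Condition on the checkpoint $a_0$, and let $f$ be the retained-data objective. We keep the assumptions of Theorem 2 of Anonymous (2026).

- The domain $\Theta$ is bounded. On $\Theta$, the function $f$ is finite, lower semicontinuous, and bounded below, and $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$.
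- For some $\lambda>\rho$, with $\mu=\lambda-\rho$, the last $K$ updates use $\eta_t=\eta\in(0,1/\lambda]$, $\beta_t=\lambda\eta$, and $C_t=H>0$. The epoch length satisfies $N\ge4/(\mu\eta)$.
- Given the past, an oracle call $g$ at $u$ satisfies $\mathbb Eg\in\partial f(u)$ and $\mathbb E\|g\|^2\le B_v^2\|u-a_0\|^2+b_v^2$. Here $\partial$ is the Fréchet subdifferential.

Define

$$R=\sup_{u\in\Theta}\|u-a_0\|,\qquad V=B_v^2R^2+b_v^2,\qquad \Gamma=f(a_0)-\inf_\Theta f,$$

$$G=\min\{H,\sqrt V\}+2\lambda R,\qquad M(x)=\min_{u\in\Theta}\Big\{f(u)+\frac\lambda2\|u-x\|^2\Big\}.$$

**Theorem 2 (Utility bound).** *Under these assumptions, the point $a_J$ selected by $U$ satisfies*

$$\mathbb E\|\nabla M(a_J)\|^2\le B:=\frac{8\lambda\Gamma}{3S}+\frac{4\lambda^2\eta G^2}{3\mu}+\frac{4\lambda^2V^2}{3\mu^2H^2}.\tag{3}$$

The proof is in Appendix A. Since $\mu\le\lambda$ and $G\le H+2\lambda R$, comparing term by term gives

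$$B\le\frac{8\lambda^2\Gamma}{3\mu S}+\frac{4\lambda^2\eta(H+2\lambda R)^2}{3\mu}+\frac{8\lambda^2V^2}{3\mu^2H^2}.$$

The right side is the bound $B_K$ of Anonymous (2026). That theorem and its $O(K^{-1/6})$ rate therefore follow.

Because $G$ stays bounded as $H$ grows, (3) also allows shorter epochs. Take $\eta=1/(\lambda S)$, $H=\sqrt S$, and $N=\lceil4\lambda S/\mu\rceil$, with the problem constants fixed. Then $K$ is of order $S^2$ and $B=O(1/S)$, so

$$\big(\mathbb E\|\nabla M(a_J)\|^2\big)^{1/2}=O(K^{-1/4}).$$

This matches the known rate for unclipped methods with bounded second moments (Davis & Grimmer, 2019; Davis & Drusvyatskiy, 2019). The rate concerns the point before noise is added. Corollary 1 in Appendix A recovers the original bound for the released model.

## 5 CONCLUSION

The RePASTA-CU certificate follows because all runs lie in a common ball and the release noise hides every point of that ball. This argument replaces the coupling and its recursions by one induction, and the privacy-loss tail analysis by AM–GM. It uses no relation between the full and retained datasets, which explains why the noise level is independent of the deletion size. The utility bound likewise follows by tracking the distance from one run to one point, the proximal point of the current anchor.

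## A COMPLETE PROOFS

### A.1 Certification

**Lemma 1 (One ball).** *In every run, $\|a_J-\theta_0\|\le\Delta_{T,K}/2$.*

*Proof.* Let $\mathcal C_t$ be the closed ball with center $\theta_0$ and radius $\sum_{j<t}\eta_jC_j$. We show by induction that every point computed after at most $t$ updates lies in $\mathcal C_t$. This is clear for $t=0$. In update $t$, the convex combination in (1) lies in $\mathcal C_t$, and the clipped step moves it into $\mathcal C_{t+1}$. Projection keeps it there, since $\Pi_\Theta$ is nonexpansive and fixes $\theta_0$. An epoch average also stays in $\mathcal C_{t+1}$, by convexity. Hence $a_J\in\mathcal C_T$. ∎

**Lemma 2 (Three Gaussians).** *Let $0<\varepsilon\le1$, $0<\delta<1$, $\sigma>0$, and $c^2=2\log(1.25/\delta)$. If $\|x-y\|\le\varepsilon\sigma/c$, there is $z\in\mathbb R^d$ such that $\varphi_x\le e^\varepsilon\varphi_y+\delta\varphi_z$ everywhere.*

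*Proof.* Put $k=c^2/\varepsilon$, $w=1/(1+k)$, and $z=x+k(x-y)$, so that $x=(1-w)y+wz$. Expanding squares gives, for every $v$,

$$(1-w)\|v-y\|^2+w\|v-z\|^2=\|v-x\|^2+k\|x-y\|^2\le\|v-x\|^2+\varepsilon\sigma^2.$$

Divide by $-2\sigma^2$ and exponentiate. Using $w(\varepsilon+c^2)=\varepsilon$ and then weighted AM–GM, we get

$$\varphi_x\le e^{\varepsilon/2}\varphi_y^{1-w}\varphi_z^{w}=\big(e^\varepsilon\varphi_y\big)^{1-w}\big(e^{(\varepsilon-c^2)/2}\varphi_z\big)^{w}\le e^\varepsilon\varphi_y+\frac{e^{\varepsilon/2}}{1.25\,(1+k)}\,\delta\varphi_z .$$

Since $k\ge2\log1.25>0.4$, the fraction is at most $\sqrt e/1.75<1$. ∎

*Proof of Theorem 1.* If $\sigma=0$, then $\Delta_{T,K}=0$ and every release is $\theta_0$. Otherwise, fix a measurable $\mathcal B$ and put $P(x)=\int_{\mathcal B}\varphi_x$. By (2), the ball $\mathcal C_T$ has diameter at most $\varepsilon\sigma/c$. Integrating Lemma 2 over $\mathcal B$ therefore gives

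$$\sup_{\mathcal C_T}P\le e^\varepsilon\inf_{\mathcal C_T}P+\delta.$$

A run releases a point of $\mathcal B$ with probability $\mathbb EP(a_J)$. By Lemma 1, this lies between the infimum and the supremum above, for every run. Both inequalities of Definition 1 follow. ∎

### A.2 Utility

Let $Q_x(u)=f(u)+\frac\lambda2\|u-x\|^2$ on $\Theta$, and $Q_x=+\infty$ elsewhere. This function is lower semicontinuous and $\mu$-strongly convex. It therefore has a unique minimizer $p_x$, and for $u\in\Theta$ and $q\in\partial Q_x(u)$,

$$Q_x(u)-Q_x(p_x)\ge\frac\mu2\|u-p_x\|^2,\qquad \langle q,u-p_x\rangle\ge\mu\|u-p_x\|^2.\tag{A.1}$$

By the definition of the subdifferential, $\partial f(u)+\lambda(u-x)\subseteq\partial Q_x(u)$. The next formula is standard (Davis & Drusvyatskiy, 2019, Lemma 2.2), and we include a proof.

**Lemma 3 (Envelope gradient).** *$M$ is differentiable and $\nabla M(x)=\lambda(x-p_x)$.*

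*Proof.* For $u\in\Theta$ and $h\in\mathbb R^d$,

$$Q_{x+h}(u)-M(x)-\lambda\langle x-p_x,h\rangle-\tfrac\lambda2\|h\|^2=Q_x(u)-Q_x(p_x)-\lambda\langle u-p_x,h\rangle.$$

The right side vanishes at $u=p_x$ and is at least $-\lambda^2\|h\|^2/(2\mu)$ by (A.1). Minimizing over $u$ gives $M(x+h)=M(x)+\lambda\langle x-p_x,h\rangle+O(\|h\|^2)$. ∎

*Proof of Theorem 2.* Fix an epoch $s$, and write $u_\ell=u_{s,\ell}$ and $p=p_{a_s}$. Update (1) reads $u_{\ell+1}=\Pi_\Theta(u_\ell-\eta D)$, where $D=\operatorname{clip}_H(g)+\lambda(u_\ell-a_s)$. Let $\mathbb E_\ell$ denote expectation given the history before this update.

Since $\mathbb E_\ell\|g\|^2\le V$ and $\|u_\ell-a_s\|\le2R$, the triangle inequality in $L^2$ gives $\mathbb E_\ell\|D\|^2\le G^2$. Since $\|g-\operatorname{clip}_H(g)\|=(\|g\|-H)_+\le\|g\|^2/H$, the vector $\mathbb E_\ell D$ is within $V/H$ of an element of $\partial Q_{a_s}(u_\ell)$. By (A.1),

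$$2\langle\mathbb E_\ell D,u_\ell-p\rangle\ge2\mu\|u_\ell-p\|^2-\frac{2V}H\|u_\ell-p\|\ge\mu\|u_\ell-p\|^2-\frac{V^2}{\mu H^2}.$$

Projection does not increase the distance to $p\in\Theta$, so expanding $\|u_\ell-\eta D-p\|^2$ yields

$$\mathbb E_\ell\|u_{\ell+1}-p\|^2\le(1-\mu\eta)\|u_\ell-p\|^2+\mu\eta\kappa,\qquad \kappa:=\frac{\eta G^2}\mu+\frac{V^2}{\mu^2H^2}.$$

Take expectations and sum over $\ell$. Convexity of the squared norm and $\mu\eta N\ge4$ give

$$\mathbb E\|a_{s+1}-p\|^2\le\frac1N\sum_{\ell=0}^{N-1}\mathbb E\|u_\ell-p\|^2\le\frac14\mathbb E\|a_s-p\|^2+\kappa.$$

Now $M(a_{s+1})\le Q_{a_{s+1}}(p)$ and $M(a_s)=Q_{a_s}(p)$. With Lemma 3, this gives

$$\mathbb E\big[M(a_{s+1})-M(a_s)\big]\le\frac\lambda2\,\mathbb E\big[\|a_{s+1}-p\|^2-\|a_s-p\|^2\big]\le-\frac3{8\lambda}\mathbb E\|\nabla M(a_s)\|^2+\frac{\lambda\kappa}2.$$

Average over $s=0,\dots,S-1$, using $M(a_0)\le f(a_0)$ and $M(a_S)\ge\inf_\Theta f$. The result is $\mathbb E\|\nabla M(a_J)\|^2\le\frac{8\lambda\Gamma}{3S}+\frac{4\lambda^2\kappa}3$, which is (3). ∎

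**Corollary 1 (Released-model utility).** *In the setting of Theorem 2,*

$$\mathbb E\|\nabla M(a_J+\xi)\|^2\le2B+2(\lambda^2/\mu)^2d\sigma^2.$$

*Proof.* Adding the first inequality of (A.1) for $Q_x$ at $p_y$ and for $Q_y$ at $p_x$ shows that $p_x-p_y$ belongs to

$$\{v:\ \mu\|v\|^2\le\lambda\langle x-y,v\rangle\}.$$

This set is a ball of diameter $(\lambda/\mu)\|x-y\|$. It also contains $x-y$, because $\mu\le\lambda$. Hence

$$\|\nabla M(x)-\nabla M(y)\|=\lambda\|(x-y)-(p_x-p_y)\|\le(\lambda^2/\mu)\|x-y\|.$$

It follows that $\|\nabla M(a_J+\xi)\|^2\le2\|\nabla M(a_J)\|^2+2(\lambda^2/\mu)^2\|\xi\|^2$. Take expectations and use $\mathbb E\|\xi\|^2=d\sigma^2$. ∎
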